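# DENSE NETWORKS ON WIDE EXPANDER MASKS: REACHING THE PARAMETER-COUNTING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expander layers are meant to replace dense ones, which raises the question of how many sparse layers one dense layer is worth. Dense ReLU networks can be represented exactly on a specially designed three-regular expander, with a polylogarithmic loss in the number of parameters. We show that a spectral gap alone suffices, and that for large enough dense layers the loss is a constant. Take any $m$-regular masks of width $n$ whose normalised second singular values are at most $\rho<1$; they may differ from layer to layer. Every real dense layer of width $w\le cn$ is represented exactly by $O(w^2/(mn)+\log n)$ masked layers, with constants depending only on $\rho$. This order is optimal when $w^2\ge mn\log n$. For independent random regular masks of fixed degree $m\ge3$ we also find the leading constant. If $\sqrt{n\log n}\ll w\ll n$, the least depth that represents all dense networks of width $w$ and depth $D$ is $(1+o(1))Dw^2/((m-1)n)$ with high probability, and no masks of that width and fan-in do better. For $m\log n\le n$, large $n$ and $L\ge C\log n$, every stack of $L$ expander masks approximates $\beta$-Hölder functions of $d$ variables, $\beta\le1$, with error $O((mnL^2)^{-\beta/d})$. This rate is optimal up to a logarithmic factor. The representation theorem survives the adversarial deletion of a small fixed fraction of each layer's connections, if the weights and the input and output neurons are chosen afterwards.

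## 1 INTRODUCTION

This article compares sparse and dense networks at an equal number of parameters. Expander graphs were proposed as sparse layers by Prabhu et al. [15], and the Ramanujan property has since been used to explain and to guide pruning [14]. A sparse layer has fewer weights than a dense one, so it necessarily represents less. What matters for the choice of architecture is whether a weight on a fixed expander is worth as much as a weight in a dense layer.

The recent paper [1] takes a first step. It builds a three-regular expander with a switch structure and simulates ReLU networks by routing values through the switches. On that mask, a dense layer of width $w$ costs $O(w^2\log^3w)$ parameters [1, Corollary G.1]. The paper asks what can be represented on random regular or generic Ramanujan masks, which have no such structure.

We answer this question for dense targets whose width is at most a small multiple of the width of the mask. On every sequence of expanders, the logarithmic cost of communication is *added* to the depth required by the parameter count, instead of multiplying it. On random masks, the parameter count is attained with its exact constant.

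### 1.1 Main results

Throughout, the masks are $m$-regular, have width $n$, and have spectral parameter at most $\rho<1$. The constants $c,C$ depend only on $\rho$ unless stated otherwise.

- **Every expander sequence represents dense networks.** A dense network of width $w\le cn$ and depth $D$ is represented exactly by $CD(w^2/(mn)+\log n)$ masked layers (Theorem 3.1 and Corollary 3.2). The order is optimal if $w^2\ge mn\log n$, and also if $m$ is fixed and $w\ge n^{\Omega(1)}$ (Proposition 3.3).
- **Random masks attain the sharp constant.** For independent random regular masks of fixed degree $m\ge3$, with $\sqrt{n\log n}\ll w\ll n$, the required depth is $(1+o(1))Dw^2/((m-1)n)$ with high probability (Theorem 4.1 and Corollary 4.2). To leading order, the only parameters lost are the rescalings of the neurons.
- **The approximation rate is optimal up to a logarithm.** For $m\log n\le n$, large $n$ and depth $L$ at least a constant multiple of $\log n$, the error on Hölder functions with exponent $\beta\le1$ is $O((mnL^2)^{-\beta/d})$ (Theorem 5.1). Here the constants also depend on $d$.

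The first result extends to pruned masks, with no assumption on where in a layer the deletions fall (Theorem 6.1).

### 1.2 Relation to earlier work

The closest work is [1], whose mask satisfies our hypothesis. For $w\le cn$ and $n\le w^2$, we reduce its depth per dense layer from $O((w^2/n)\log^3w)$ to $O(w^2/n+\log w)$. Its Hölder rate is of order $(nL/\log^3n)^{-\beta/d}$, so our rate doubles the exponent of the depth. Routing permutations on expanders is studied in [2, 13]. Even an optimal routing schedule spends logarithmically many layers on each batch of $n$ weights at constant degree, so faster routing alone does not give our bounds.

A second line of work factors matrices into structured matrices. Ye [20] treats several structures over $\mathbb C$, and Ju and Kim [10] show that a generic $n\times n$ matrix is a product of $n-1$ tridiagonal ones. Kaleidoscope matrices [6] use designed butterfly patterns and lose logarithmic factors. Giannou et al. [9] reconstruct narrower networks inside random, possibly sparsified, networks by tuning normalisation layers. Vardi et al. [19] trade width for depth in fully connected networks. Our factors are wider than the target, and their supports are constrained only by the degree and the spectral gap.

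Several tools are borrowed. Passing from disjoint paths to generic weights is the algebraic method of network coding [11]. Lemma A.2 is a fractional form of the backward propagation of faults in multibutterflies [12], proved by a tight-set argument as in [7]. Lemma C.1 is a version of randomised rumour spreading [8]. The approximation theorem transfers the dense rate of Shen, Yang and Zhang [16].

**Organisation.** Section 2 fixes the model. Sections 3 and 4 treat arbitrary and random expanders, Section 5 approximation, and Section 6 pruning. Section 7 lists limitations. The proofs are in Appendices A–D.

## 2 NETWORKS, MASKS, AND THE EQUAL-PARAMETER QUESTION

**Network model.** A *dense network* with widths $w_0,\dots,w_D$ maps $x\in[0,1]^{w_0}$ to $z^{(D)}$, where
$$z^{(0)}=x,\qquad z^{(r)}=\mathrm{ReLU}(B_rz^{(r-1)}+\beta_r),\qquad B_r\in\mathbb R^{w_r\times w_{r-1}}.$$
It has *width $w$* if all $w_r$ equal $w$. A *masked network* has layers $V_0,\dots,V_L$ of $n$ neurons each and computes
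$$h^{(\ell)}=\mathrm{ReLU}(W_\ell h^{(\ell-1)}+b_\ell),\qquad 1\le\ell\le L.$$
The matrix $W_\ell$ is *supported* on a binary mask $A_\ell$, meaning that it vanishes wherever $A_\ell$ does. The vector $h^{(0)}$ holds $x$ on prescribed input neurons and zero elsewhere. The masked network *represents* the dense one if prescribed output neurons of $V_L$ hold $z^{(D)}$ for every $x$ in the cube.

**Masks and expansion.** A mask is $m$-regular if each row and each column contains $m$ ones. An *$(n,m,\rho)$-stack* is a sequence of $m$-regular $n\times n$ masks whose spectral parameters $\sigma_2(\frac1mA_\ell)$, the second largest singular values, are at most $\rho<1$. Logarithms are to base two.

**Definition 2.1 (Realising all matrices).** Let $S\subseteq V_s$ and $Z\subseteq V_t$, with $s<t$. The masks *realise all matrices from $S$ to $Z$* if every $M\in\mathbb R^{Z\times S}$ is the $Z\times S$ submatrix of a product $W_t\cdots W_{s+1}$, with each $W_\ell$ supported on $A_\ell$.

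A masked layer has $mn$ weights, and $n$ of them are redundant because neurons can be rescaled. A $w\times w$ matrix therefore needs about $w^2/((m-1)n)$ layers at least. The question is whether this many suffice.

## 3 EXACT REPRESENTATION ON ARBITRARY EXPANDER MASKS

We give the statement for one matrix, its consequence for networks, and the matching lower bounds.

**Theorem 3.1 (Dense matrices on any expander stack).** *For every $\rho<1$ there are $c,C>0$ with the following property. In any $(n,m,\rho)$-stack of depth $L$, let $S\subseteq V_0$ and $Z\subseteq V_L$ have at most $cn$ elements each. If*
$$L\ge C\Big(\frac{|S||Z|}{mn}+\log n\Big),\tag{3.1}$$
*then the masks realise all matrices from $S$ to $Z$. The weights can be chosen so that only $|S||Z|$ of them depend on the matrix, and these depend on it linearly.*

**Corollary 3.2 (Representation of dense networks).** *With $c,C$ depending only on $\rho$, every dense network with $w_0,\dots,w_D\le cn$ is represented on every $(n,m,\rho)$-stack of depth*
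$$L\ge C\Big(\frac1{mn}\sum_{r=1}^Dw_{r-1}w_r+D\log n\Big).\tag{3.2}$$

Thus, if the dense layers have at least $mn\log n$ weights on average, the masked network needs only a constant factor more weights than the dense one.

**Proposition 3.3 (Lower bounds for all masks).** *Let $m,w\ge2$. Suppose that every dense network of width $w$ and depth $D$ is represented by a masked network of width $n$, depth $L$ and fan-in at most $m$. The masks may depend on the target. Then*
$$L\ge\frac{Dw(w-1)-n}{(m-1)n}\qquad\text{and}\qquad L\ge\frac{D\log w}{2\log(2m)}.\tag{3.3}$$

The spectral hypothesis cannot be weakened to connectivity. On cyclic band masks with $m$ adjacent diagonals, an output sees at most $L(m-1)+1$ inputs. One dense layer then needs $(w-1)/(m-1)$ masked layers, however large $n$ is.

**How the representation works.** Each input is copied along a *bundle* of paths whose out-neighbourhoods overlap little. All remaining neurons act as *collectors* and are joined by generic weights. A connection from the bundle of $x_i$ to a collector adds a multiple of a fixed vector to column $i$ of the product. These vectors span $\mathbb R^Z$ once the neighbours of the bundle are joined to $Z$ by $|Z|$ disjoint paths. The paths may end in any order, and paths for different inputs may overlap. This freedom removes the multiplicative cost of routing.

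The difficulty is that the bundles obstruct the collectors. When sets expand only by a factor close to one, the obstructed region can be much larger than the bundles and can contain all their neighbours. We measure the obstruction by fractional capacities (Lemma A.2), build many more bundles than we need, and keep a random few.

## 4 THE SHARP CONSTANT ON RANDOM MASKS

Call a random stack *shuffled* if its masks are independent and the law of each is invariant under permutations of its columns. Any fixed stack becomes shuffled when the columns of each mask are permuted independently and uniformly.

**Theorem 4.1 (Shuffled expanders attain the counting bound).** *For $\rho<1$ and $0<\varepsilon<1$ there are $\delta,C>0$ with the following property. Suppose $w\le\delta n$ and*
$$L\ge(1+\varepsilon)\frac{w^2}{(m-1)n}+C\log n.\tag{4.1}$$
*Then, with probability at least $1-1/n$, a shuffled $(n,m,\rho)$-stack of depth $L$ realises all matrices from $S$ to $Z$, simultaneously for all $S\subseteq V_0$ and $Z\subseteq V_L$ of size $w$.*

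**Corollary 4.2 (Random regular masks).** *Fix $m\ge3$, and let the masks be independent and uniform among the $m$-regular masks of width $n$. Suppose that $w/n\to0$ and $w^2/(n\log n)\to\infty$, and let $D=D(n)\ge1$. Let $L^*$ be the least $L$ such that the first $L$ masks represent every dense network of width $w$ and depth $D$. Then*
$$\frac{(m-1)nL^*}{Dw^2}\longrightarrow1\qquad\text{in probability}.$$

**How almost every connection is used.** In Section 3 a neuron either supplies an input or collects, which wastes a constant fraction of the connections. For the sharp constant, almost every neuron must do both. We fill most of a layer with copies of the inputs, carry them along perfect matchings, and put small weights on the other connections. To first order, each small weight contributes to just one column of the product. The copies themselves contribute a large unwanted term, which we cancel exactly in $O(\log n)$ further layers. The resulting polynomial map sends zero to zero and has a surjective differential there. Its image contains a neighbourhood of zero, and rescaling gives every real matrix.

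Some hypothesis beyond the gap is needed for this constant. Replace each one in a three-regular expander mask by a full $2\times2$ block, and repeat the result in every layer. The spectral parameter is unchanged and $m=6$. A block-diagonal change of basis in an intermediate layer preserves the product. At invertible weights, the differential of the product therefore has a kernel of dimension at least $2n(L-1)$. Realising all $w\times w$ matrices then requires $4nL+2n\ge w^2$, whereas (4.1) corresponds to $5nL\approx w^2$.

## 5 UNIFORM APPROXIMATION WITH EXPLICIT WIDTH AND DEPTH

For $0<\beta\le1$, let $\mathcal H_\beta$ consist of the functions on $[0,1]^d$ with $|f(x)-f(y)|\le\|x-y\|_\infty^\beta$. A scalar masked network $F$ outputs one prescribed neuron of $V_L$ plus a constant.

**Theorem 5.1 (Hölder rates on every expander stack).** *There are $c,C>0$, depending only on $\rho$ and $d$, such that every $(n,m,\rho)$-stack with $n\ge C$, $m\log n\le n$ and depth $L\ge C\log n$ satisfies*
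$$c\big(mnL^2\log(nL)\big)^{-\beta/d}\le\sup_{f\in\mathcal H_\beta}\inf_F\|F-f\|_\infty\le C\big(mnL^2\big)^{-\beta/d}.\tag{5.1}$$

For the upper bound we represent a dense network of width about $\sqrt{mn\log n}$, at which the two terms of (3.2) balance. The dense network is thus usually much narrower than the mask, and the gain from the extra width in Theorem 3.1 is essential.

## 6 ROBUSTNESS TO PRUNING

An adversary who deletes a fixed fraction of a layer can isolate some neurons, so not every neuron can remain available as an input or output.

**Theorem 6.1 (Exact representation after arbitrary pruning).** *For every $\rho<1$ there are $c,\varphi,C>0$ with the following property. Delete any set of at most $\varphi mn$ connections from each mask of an $(n,m,\rho)$-stack. Then at least $7n/8$ neurons in each layer can be declared safe so that the following holds. If $S\subseteq V_s$ and $Z\subseteq V_t$ each consist of at most $cn$ safe neurons, and*
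$$t-s\ge C\Big(\frac{|S||Z|}{mn}+\log n\Big),$$
*then the pruned masks realise all matrices from $S$ to $Z$. If nothing is deleted, all neurons are safe.*

Corollary 3.2 and the upper bound in (5.1) therefore hold after pruning, for safe input and output neurons. The pruning theorem of [1] replaces neurons by blocks and bounds the deletions between each pair of blocks. Theorem 6.1 needs neither restriction, but its tolerated fraction is much smaller.

## 7 DISCUSSION

In the range $\sqrt{mn\log n}\le w\le cn$, fixing an expander topology in advance costs only a constant factor in parameters against dense networks of width $w$. Well inside this range, random masks lose only the rescaling parameters.

**Limitations.** The constants $c$, $\delta$ and $\varphi$ are very small, so the results are asymptotic and do not cover $w$ close to $n$. We do not bound the magnitude or precision of the weights, and we make no claim about training. The depth bound does not improve when the target is sparse. The sharp constant is proved for shuffled stacks, not for one repeated mask. A logarithmic gap remains in (5.1). After pruning, the weights are chosen with knowledge of the deletions.

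**Open questions.** Which deterministic expanders attain the constant in (4.1)? Does that constant remain valid for all real matrices at $w=n$? Can (3.1) be achieved with well-conditioned weights?

## REFERENCES

[1] Anonymous. Expanders meet expressivity: Universal approximation on fixed sparse masks. Submitted to ICLR 2027.

[2] N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 7, 1994.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] G. Brito, I. Dumitriu, and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.*, 31, 2022.

[6] T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. *ICLR*, 2020.

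[7] J. Friedman and N. Pippenger. Expanding graphs contain all small trees. *Combinatorica*, 7, 1987.

[8] A. M. Frieze and G. R. Grimmett. The shortest-path problem for graphs with random arc-lengths. *Discrete Appl. Math.*, 10, 1985.

[9] A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

[10] J.-H. Ju and T. Kim. Structured matrix factorization length. arXiv:2606.07407, 2026.

[11] R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 11, 2003.

[12] F. T. Leighton and B. M. Maggs. Fast algorithms for routing around faults in multibutterflies and randomly-wired splitter networks. *IEEE Trans. Comput.*, 41, 1992.

[13] R. Nenadov. Routing permutations on spectral expanders via matchings. *Combinatorica*, 43, 2023.

[14] B. Pal, A. Biswas, S. Kolay, P. Mitra, and B. Basu. A study on the Ramanujan graph property of winning lottery tickets. *ICML*, 2022.

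[15] A. Prabhu, G. Varma, and A. Namboodiri. Deep expander networks: Efficient deep networks from graph theory. *ECCV*, 2018.

[16] Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 157, 2022.

[17] R. M. Tanner. Explicit concentrators from generalized N-gons. *SIAM J. Algebraic Discrete Methods*, 5, 1984.

[18] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[19] G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

[20] K. Ye. New classes of matrix decompositions. arXiv:1605.05626, 2016.

## A EXPANSION AROUND FORBIDDEN NEURONS

We view a stack as a layered directed graph. For a set $X$ of neurons, $N^+(X)$ and $N^-(X)$ are its out- and in-neighbourhoods, and $X_\ell=X\cap V_\ell$. Put
$$\eta=\frac{1-\rho^2}{16},\qquad u_0=\frac{\eta^2n}{12},\qquad \tau=\Big\lceil\frac{\log n}{\log(1+\eta)}\Big\rceil,\qquad c=2^{-15}\eta^3.$$
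We assume $n\ge1/c$, since otherwise the representation theorems are vacuous. The first lemma is Tanner's argument [17], with deletions allowed.

**Lemma A.1 (Vertex expansion).** *Suppose each neuron of an $(n,m,\rho)$-stack loses at most $\eta m$ incoming and at most $\eta m$ outgoing connections. Then, between any two consecutive layers,*
$$|N^\pm(X)|\ge(1+2\eta)|X|\qquad\text{whenever }|X|\le 3n/4.\tag{A.1}$$

*Proof.* Let $P$ be the normalised unpruned mask, or its transpose, and let $Y$ be the remaining neighbourhood of $X$. Then $\langle\mathbf 1_Y,P\mathbf 1_X\rangle\ge(1-\eta)|X|$. Also
$$\|P\mathbf 1_X\|_2^2\le\frac{|X|^2}n+\rho^2\Big(|X|-\frac{|X|^2}n\Big)\le(1-4\eta)|X|.$$
Cauchy–Schwarz gives $|Y|\ge(1-\eta)^2|X|/(1-4\eta)\ge(1+2\eta)|X|$. □

The rest of this appendix uses only (A.1), so each statement also holds with the direction reversed. For a function $\mu$ on neurons, write $\mu(X)=\sum_{v\in X}\mu(v)$.

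**Lemma A.2 (Capacities).** *Let $U$ contain at most $u\le u_0$ neurons of each layer. There is a function $\mu$ with values in $[0,1]$, vanishing on $U$, such that for every layer:*

1. *$\mu(V_\ell)\ge n-2u/\eta$;*
2. *$\mu=1$ on all but at most $3u/\eta^2\le n/4$ neurons of $V_\ell$;*
3. *if $V_\ell$ is not the last layer, then $\mu(N^+(X))\ge\min\{(1+\eta)\mu(X),\,2n/3\}$ for all $X\subseteq V_\ell$.*

We call $\mu$ a *forward capacity* for $U$. Reversing the direction gives a *backward capacity*.

*Proof.* On the last layer, take the indicator of the complement of $U$. Suppose $\mu$ is defined on $V_{\ell+1}$, with deficit $\Delta=n-\mu(V_{\ell+1})\le2u/\eta$. Choose $\mu:V_\ell\to[0,1]$, vanishing on $U_\ell$, with the largest total subject to
$$\psi(X):=\mu(N^+(X))-(1+\eta)\mu(X)\ge0\qquad(|X|\le3n/4).$$
The zero function is feasible, so a maximiser exists. Call such a set $X$ *tight* if $\psi(X)=0$. By (A.1), a tight set satisfies
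$$(1+\eta)|X|\ge(1+\eta)\mu(X)\ge(1+2\eta)|X|-\Delta.\tag{A.2}$$
Hence $|X|\le\Delta/\eta\le2u/\eta^2\le n/6$.

The function $\psi$ is submodular. If $X$ and $Y$ are tight, then $\psi(X\cup Y)+\psi(X\cap Y)\le0$. Both terms are nonnegative because $|X\cup Y|\le n/3$, so $X\cup Y$ is tight. Thus the union $X_*$ of all tight sets is tight.

By maximality, $\mu=1$ outside $U_\ell\cup X_*$, which gives (2). By (A.2), $\mu(X_*)\ge|X_*|-\Delta/(1+\eta)$. The deficit of $V_\ell$ is therefore at most $u+\Delta/(1+\eta)\le2u/\eta$, which gives (1).

Property (3) holds by construction for $|X|\le3n/4$. For larger $X$, applying (A.1) to a subset gives $\mu(N^+(X))\ge\lfloor3n/4\rfloor-\Delta\ge2n/3$. □

**Lemma A.3 (Growth past a small cut).** *Let $\mu$ be a forward capacity for $U$, and let $\Gamma$ be a set of at most $n/12$ neurons in total. Suppose that sets $R_\ell\subseteq V_\ell$ in consecutive layers satisfy $R_{\ell+1}\supseteq N^+(R_\ell)\setminus(U\cup\Gamma)$. Put $a_\ell=\mu(R_\ell)-\sum_{j>\ell}|\Gamma_j|$. Then*
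$$a_{\ell+1}\ge\min\{a_\ell+\eta\,\mu(R_\ell),\ 7n/12\}.\tag{A.3}$$
*If $a_\ell\ge1$, then $|R_j|>n/2$ for all $j\ge\ell+\tau$.*

*Proof.* Since $\mu$ vanishes on $U$ and is at most one,
$$\mu(R_{\ell+1})\ge\mu(N^+(R_\ell))-|\Gamma_{\ell+1}|.$$
Lemma A.2(3) now gives (A.3). If $a_\ell\ge1$, the inequality $\mu(R_j)\ge a_j$ and induction give $a_{\ell+i}\ge\min\{(1+\eta)^i,7n/12\}$. Finally, $|R_j|\ge a_j$ and $(1+\eta)^\tau\ge n$. □

**Lemma A.4 (Linking two sets).** *Let $\mu^+$ and $\mu^-$ be forward and backward capacities for $U$. Let $S\subseteq V_s$ and $Z\subseteq V_t$ have the same size $k\le n/12$, with $\mu^+=1$ on $S$ and $\mu^-=1$ on $Z$. If $t-s\ge2\tau$, there are $k$ vertex-disjoint paths from $S$ to $Z$ that avoid $U$.*

*Proof.* Let $|\Gamma|<k$. Apply Lemma A.3 to the neurons reachable from $S$ by paths avoiding $U\cup\Gamma$. Here $a_s\ge k-|\Gamma|\ge1$, so more than half of $V_{s+\tau}$ is reachable. In the reverse direction, more than half of $V_{s+\tau}$ can reach $Z$ while avoiding $U\cup\Gamma$. So $\Gamma$ does not separate $S$ from $Z$ in the graph with $U$ removed, and Menger's theorem applies. □

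If $U$ is empty, both capacities are identically one, and the lemma applies to all $S$ and $Z$ of equal size at most $n/12$.

## B PROOF OF EXACT REPRESENTATION

We prove Theorem 6.1 with $\varphi=\eta c/2$. Theorem 3.1 is the case without deletions; its last assertion is proved in Section B.4.

### B.1 Safe neurons and parameters

Call a neuron *dead* if it has lost more than $\eta m$ incoming or more than $\eta m$ outgoing connections. Each layer has at most $2\varphi n/\eta=cn$ dead neurons. Restore all deleted connections that have a dead endpoint. This is harmless, because every connection at a dead neuron will receive weight zero. The resulting graph satisfies (A.1), and its degrees lie between $m/2$ and $m$.

Fix forward and backward capacities for the dead set on the whole stack. A neuron is *safe* if both equal one there. By Lemma A.2(2), at least $7n/8$ neurons of each layer are safe, and all are safe if nothing was deleted.

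Let $k=|S|\ge1$ and $k'=|Z|\ge1$. Define
$$q=\max\Big\{1,\Big\lfloor\frac{u_0}{8(256k/\eta+m)}\Big\rfloor\Big\},\qquad g=\Big\lfloor\frac{u_0}{4q}\Big\rfloor,\qquad H=\Big\lceil\frac{16k'}{\eta mq}\Big\rceil.$$
Since $k\le cn$, we have $256k/\eta\le u_0/8$. Considering $q=1$ and $q>1$ separately gives
$$\frac{u_0}8\le gq\le\frac{u_0}4,\qquad g\ge\frac{256k}\eta,\qquad 4m(q-1)\le\frac{u_0}2.\tag{B.1}$$
Moreover $q\ge u_0/(16(256k/\eta+m))$, so $H=O_\rho(kk'/(mn)+1)$. Put
$$t_1=s+2\tau,\qquad t_2=t_1+\tau,\qquad t_3=t_2+H.$$
If the constant in Theorem 6.1 is large enough, then $t\ge t_3+1+2\tau$.

### B.2 Many disjoint bundles

A *bundle* $\Lambda$ is the vertex set of a union of $q$ paths, not necessarily disjoint, from one safe *root* in $V_{t_1}$ to $V_{t_3}$. It must contain no dead neuron and satisfy
$$|N^+(\Lambda_\ell)|\ge mq/4\qquad(t_2\le\ell<t_3).\tag{B.2}$$

**Lemma B.1.** *There are $g$ pairwise disjoint bundles.*

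*Proof.* Suppose fewer than $g$ have been built. Let $U$ consist of their neurons and the dead neurons, so that $|U_\ell|\le gq+cn\le u_0/2$. By Lemma A.2(2), a forward capacity for $U$ equals one at some safe neuron of $V_{t_1}$. Take this neuron as the new root. By Lemma A.3, it reaches more than half of $V_{t_2}$ along paths avoiding $U$.

We add $q$ paths one at a time. Let $\Lambda$ be the union of those already added. For $t_2\le\ell<t_3$, call a neuron of $V_\ell$ *crowded* if more than $m/4$ of its out-neighbours lie in $N^+(\Lambda_\ell)$. At most $m^2(q-1)$ connections enter $N^+(\Lambda_\ell)$, so at most $4m(q-1)\le u_0/2$ neurons of the layer are crowded.

Take a forward capacity for the union of $U$ and the crowded neurons. It equals one on at least $3n/4$ neurons of $V_{t_2}$, and the root reaches one of these while avoiding $U$. By Lemma A.2(3), a neuron of positive capacity has an out-neighbour of positive capacity. The path therefore continues to $V_{t_3}$ through uncrowded neurons outside $U$. In each layer $t_2\le\ell<t_3$ it adds at least $m/2-m/4$ neurons to $N^+(\Lambda_\ell)$. After $q$ paths, (B.2) holds. □

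### B.3 Selecting bundles that do not obstruct one another

Fix these $g$ bundles. Let $J$ be a set of them, and let $U(J)$ consist of their neurons and the dead neurons. A bundle $\Lambda\notin J$ is *good for $J$* if, for every set $\Gamma$ of fewer than $k'$ neurons disjoint from $\Lambda$, some path from $\Lambda$ to $Z$ avoids $U(J)\cup\Gamma$.

**Lemma B.2.** *If $|J|\le2k$, at most $g/4$ bundles outside $J$ fail to be good for $J$.*

*Proof.* Let $\mu$ be a forward capacity for $U(J)$, with $u=cn+2kq\le u_0$. Define the *loss* of a bundle as
$$\sum_{\ell=t_2}^{t_3-1}\ \sum_{v\in N^+(\Lambda_\ell)}(1-\mu(v)).$$
The bundles are disjoint, so each neuron has in-neighbours in at most $m$ of them. By Lemma A.2(1), the total loss is at most $2Hmu/\eta$. The number of bundles with loss above $Hmq/8$ is therefore at most
$$\frac{16u}{\eta q}=\frac{16cn}{\eta q}+\frac{32k}\eta\le\frac g8+\frac g8,$$
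by (B.1) and the choice of $c$.

Let $\Lambda\notin J$ have loss at most $Hmq/8$, and let $\Gamma$ be as in the definition of a good bundle. Let $R_\ell$ be the set of neurons of $V_\ell$ reachable from $\Lambda$ by paths avoiding $U(J)\cup\Gamma$. It contains $\Lambda_\ell$. By (B.2),
$$\sum_{\ell=t_2+1}^{t_3}\mu(R_\ell)\ge\sum_{\ell=t_2}^{t_3-1}\mu(N^+(\Lambda_\ell))-|\Gamma|\ge\frac{Hmq}8-k'\ge\frac{k'}\eta.$$
In the notation of Lemma A.3, $a_{t_2}\ge1-k'$. Iterating (A.3) gives $a_{t_3+1}\ge1$. Hence $R_{t_3+1+\tau}$ contains more than half of its layer.

Since $Z$ is safe and $|\Gamma|<|Z|$, the reversed Lemma A.3 shows that more than half of this same layer can reach $Z$ while avoiding $\Gamma$ and the dead neurons. These paths lie beyond $V_{t_3}$, so they meet no bundle. The two sets intersect, and $\Lambda$ is good. □

Choose a uniformly random set $J$ of $2k$ bundles and a uniformly random member $\Lambda$ of it. Given $J\setminus\{\Lambda\}$, the bundle $\Lambda$ is uniform among at least $g/2$ others. By Lemma B.2, it is good for $J\setminus\{\Lambda\}$ with probability at least $1/2$. So some $J$ has at least $k$ such members. Keep $k$ of them, $\Lambda^1,\dots,\Lambda^k$, and discard all other bundles. Each remaining bundle is good for the set of the other $k-1$.

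### B.4 Choosing the weights

By Lemma A.4, disjoint paths without dead neurons join $S$ to the $k$ roots. Number the bundles so that input $x_i$ arrives at the root of $\Lambda^i$. Give these paths weight one. Let every other neuron of $\Lambda^i$ read one in-neighbour in $\Lambda^i$, with weight one, and nothing else. Every neuron of $\Lambda^i$ then holds $x_i$.

The *collectors* are the neurons of layers $t_1+1,\dots,t$ that are neither dead nor in a remaining bundle. Treat the weights between collectors as indeterminates. For a collector $v$, let $b_v\in\mathbb R^Z$ be the output caused by adding one to the value of $v$. Its entries are polynomials in these indeterminates.

Let $T_i$ be the set of collectors with an in-neighbour in $\Lambda^i$. Fewer than $k'$ collectors cannot separate $T_i$ from $Z$ within the collectors. Indeed, goodness supplies a path from $\Lambda^i$ to $Z$ that avoids them, and the part after its last visit to $\Lambda^i$ starts in $T_i$ and consists of collectors.

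By Menger's theorem, there are $k'$ disjoint collector paths to $Z$ from some set $T_i'\subseteq T_i$ of size $k'$. With weight one on these paths and zero elsewhere, the vectors $b_v$, $v\in T_i'$, are the standard basis of $\mathbb R^Z$. So $\det(b_v)_{v\in T_i'}$ is a nonzero polynomial. Fix real weights at which all $k$ of these determinants are nonzero.

For each $i$ and $v\in T_i'$, put a weight $\xi_{i,v}$ on one connection from $\Lambda^i$ to $v$. These $kk'$ connections are distinct. All weights not yet specified are zero. The output on $Z$ is
$$\sum_{i=1}^kx_i\sum_{v\in T_i'}\xi_{i,v}\,b_v.$$
To realise $M$, take $(\xi_{i,v})_v$ to be the coordinates of column $i$ of $M$ in the basis $(b_v)_{v\in T_i'}$. This proves Theorems 6.1 and 3.1. □

### B.5 From matrices to ReLU networks

*Proof of Corollary 3.2.* Split the stack into $D$ consecutive blocks, the $r$th long enough for a $w_r\times w_{r-1}$ matrix. Choose $w_r$ neurons at the end of block $r$; after pruning, choose safe ones. Factor $B_r$ on block $r$. Set to zero the unused columns of the first factor and the unused rows of the last.

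The inputs of a block range over a compact set. Hence each intermediate linear value $y_\ell$ becomes nonnegative after adding a constant vector $\gamma_\ell$. Take $\gamma=0$ at both ends of the block. Use the biases $\gamma_\ell-W_\ell\gamma_{\ell-1}$, and add $\beta_r$ in the last layer. The intermediate activations are then $y_\ell+\gamma_\ell$, and the block outputs $\mathrm{ReLU}(B_rz^{(r-1)}+\beta_r)$. □

## C PROOF OF THE SHARP CONSTANT

### C.1 Tracks, copying and gathering

Write $\kappa=m-1$, which is positive because $\rho<1$. In each mask $A_\ell$ of a shuffled stack, choose a uniformly random perfect matching $\Pi_\ell$. The matchings partition the neurons into $n$ paths through the stack, which we call *tracks*. Index every layer by the tracks. With $G_\ell=\Pi_\ell\cdots\Pi_1$, the mask becomes
$$G_{\ell-1}^{-1}(\Pi_\ell^{-1}A_\ell)G_{\ell-1}=I+E_\ell,$$
where $E_\ell$ is a loopless $\kappa$-regular directed graph on the tracks.

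For a permutation matrix $P$, the pair $(A_\ell P,\Pi_\ell P)$ has the same law as $(A_\ell,\Pi_\ell)$. So the law of $\Pi_\ell^{-1}A_\ell$ is invariant under conjugation. It follows that the $E_\ell$ are independent, and that the law of each is invariant under relabelling the tracks.

**Lemma C.1 (Copying and gathering).** *Let $0<\alpha<1$. Fix distinct tracks $v_1,\dots,v_g$, a set $B$ of other tracks, and an integer $q\ge1$ with $gq+|B|\le(1-\alpha)n$. In a given window of $\lceil C_\alpha\log n\rceil$ layers, each of the following holds with probability at least $1-n^{-3}$.*

1. *There are disjoint sets $\Lambda^i\ni v_i$ of $q$ tracks outside $B$, such that weights within $\Lambda^i$ copy the initial value of $v_i$ to all of $\Lambda^i$.*
2. *There are such sets for which weights within $\Lambda^i$ deliver to $v_i$ the sum of the initial values on $\Lambda^i$.*

*Proof.* Start with $\Lambda^i=\{v_i\}$. At each layer choose a uniformly random permutation $\pi$ supported on $E_\ell$; one exists by regularity. By invariance, $\pi(v)$ is uniform among the tracks other than $v$. For each $v\in\Lambda^i$, let $\pi(v)$ join $\Lambda^i$ and copy the value of $v$, provided it is unassigned and outside $B$. Stop adding tracks when $\Lambda^i$ has size $q$. Assigned tracks keep their values. No conflicts arise, since $\pi$ is a bijection.

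At least $\alpha n$ tracks are always available. If $|\Lambda^i|=a<q$, the number of available tracks in $\pi(\Lambda^i)$ is at most $a$ and has conditional mean at least $\alpha a$. With conditional probability at least $\alpha/2$, it is therefore at least $\alpha a/2$. After $\lceil\log n/\log(1+\alpha/2)\rceil$ such steps the set is full. A Chernoff bound and a union bound over $i$ prove (1). For (2), reverse the window and transpose the weights. □

### C.2 The construction

We now prove Theorem 4.1. Put
$$\alpha=\frac\varepsilon{18},\qquad K=\Big\lceil\frac{24}{\alpha\eta^2}\Big\rceil,\qquad Q=6K,\qquad \delta=\min\Big\{c,\frac\alpha{2Q}\Big\}.$$
If $w^2<mn$, Theorem 3.1 suffices, so assume $w^2\ge mn$. Let
$$q=\Big\lfloor\frac{(1-\alpha)n}w\Big\rfloor,\qquad T=\Big\lceil\frac w{(1-7\alpha)q\kappa}+\frac{8\ln n}{\alpha^2}\Big\rceil.$$
Then
$$q\ge\frac{(1-2\alpha)n}w,\qquad q\kappa\le w,\qquad 2wQ\le\alpha n.\tag{C.1}$$
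In particular, $T\le(1+\varepsilon)w^2/(\kappa n)+O_\varepsilon(\log n)$. There are five phases. The second has $T$ layers, and the others have $O_{\rho,\varepsilon}(\log n)$ layers in total. Unspecified weights are zero.

**Phase 1: copying.** Use Lemma A.4 to move the inputs from $S$ to tracks $1,\dots,w$, and number the inputs accordingly. Use Lemma C.1(1) to copy each $x_i$ onto a set $\Lambda^i$ of $q$ tracks. The other tracks hold zero. Declare $\lceil q/Q\rceil$ tracks of each $\Lambda^i$ to be *reference tracks*. There are at most $n/Q+w\le2n/Q\le\alpha n$ of them. They keep their values until the end of Phase 4.

**Phase 2: free weights.** For $T$ layers, give weight one to every connection along a track. Give a free weight to every other connection that enters a non-reference track. Let $\xi$ be the vector of free weights.

**Phase 3: gathering.** One layer first sets to zero all non-reference tracks that are not *active*, in a sense defined below. Then apply Lemma C.1(2), with $B$ the reference tracks, to form $\lfloor(1-2\alpha)n/Q\rfloor$ disjoint *bins* of $Q$ tracks each. The sum of each bin is delivered to one *bin track*. The bins do not depend on which tracks are active.

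**Phase 4: cancellation.** Each track that lies both in some $\Lambda^i$ and in a bin makes one *request*: subtract $x_i$ from that bin track. Distribute the at most $q$ requests for $x_i$ evenly over its reference tracks. The requests then form a bipartite multigraph between reference tracks and bin tracks, of maximum degree at most $Q$. By Kőnig's edge-colouring theorem, they split into $Q$ matchings.

Each matching is handled in three consecutive windows, through which all reference and bin tracks are carried with weight one.

- The first window copies every reference track onto a private set of $K$ tracks, avoiding the bin tracks.
- The second window has $2\tau$ layers.
- The third window gathers a private set of $K$ tracks into every bin track, avoiding the reference tracks.

Lemma C.1 applies to the first and third windows, because there are at most $3n/Q$ reference and bin tracks, and $3nK/Q=n/2$.

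In the second window, choose a maximal family of disjoint paths that avoid the reference and bin tracks, each serving a different request of the matching. A path *serves* a request if it runs from the private set of its reference track to the private set of its bin track. Give each path weight $-1$ on its first connection and weight one on the others. This performs the requested subtraction.

Let $U$ consist of these paths and the reference and bin tracks. It has at most $4n/Q\le u_0$ neurons per layer. Take forward and backward capacities for $U$ on the second window. Consider an unserved request. By maximality and Lemma A.4 with $k=1$, either all $K$ neurons of its source set have forward capacity below one, or all $K$ neurons of its target set have backward capacity below one. By Lemma A.2(2), each end of the window has at most $12n/(\eta^2Q)$ such neurons. So the matching has at most $24n/(\eta^2QK)$ unserved requests. Over all $Q$ matchings, at most $\alpha n$ requests are unserved.

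Call a track *active* if it lies in a bin and either makes no request or has its request served. The choices above use only the graphs, so this definition is not circular. The number of active tracks is at least
$$(1-2\alpha)n-Q-\alpha n\ge(1-4\alpha)n.\tag{C.2}$$
When $\xi=0$, every bin track holds exactly zero after Phase 4.

**Phase 5: output.** Use all remaining layers, at least $2\tau$ of them, reading only the bin tracks at the start. Let $\theta_b\in\mathbb R^Z$ be the output caused by a unit value on bin track $b$. By Lemma A.4, any $w$ bin tracks are joined to $Z$ by disjoint paths. As in Section B.4, the weights can be fixed so that every $w$ of the vectors $\theta_b$ form a basis.

### C.3 Surjectivity

The construction realises a matrix $\Phi(\xi)\in\mathbb R^{Z\times S}$, where $\Phi$ is polynomial and $\Phi(0)=0$. Say that input $i$ *hits* bin $b$ if some free connection of Phase 2 runs from $\Lambda^i$ to an active track of $b$. The partial derivative of $\Phi$ at zero with respect to that weight is $\theta_be_i^\top$.

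If every input hits at least $w$ bins, the differential of $\Phi$ at zero is therefore surjective. The image of $\Phi$ then contains a neighbourhood of zero, and scaling the last layer gives every real matrix. It remains to bound the probability that some input hits fewer than $w$ bins.

Condition on all graphs $E_\ell$ and auxiliary choices outside Phase 2. This fixes the sets $\Lambda^i$, the bins and the active tracks, and does not change the law of the graphs in Phase 2. Fix $i$ and reveal these graphs one at a time. Suppose fewer than $w$ bins have been hit so far. Call a track *eligible* if it is active, lies outside $\Lambda^i$, and belongs to a bin not yet hit. By (C.1) and (C.2), the number of eligible tracks is at least
$$(1-4\alpha)n-q-wQ\ge(1-5\alpha)n.$$

By invariance, a given arc lies in the next graph with probability $\kappa/(n-1)$. The expected number of arcs from $\Lambda^i$ to eligible tracks is thus at least $(1-5\alpha)q\kappa$.

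Two distinct arcs of this kind are both present with probability at most $2\kappa^2/n^2$. Indeed, invariance bounds this probability by
$$\frac{(n\kappa)^2}{n(n-1)(n-2)(n-3)}\qquad\text{or}\qquad\frac{n\kappa^2}{n(n-1)(n-2)},$$
according as the arcs are disjoint or share a tail or a head. At most $q^2nQ$ such pairs have their heads in the same bin. The expected number of these pairs that are present is at most $2q^2\kappa^2Q/n\le\alpha q\kappa$, by (C.1).

The number of newly hit bins is at least the number of these arcs minus the number of these pairs. Its conditional mean is therefore at least $(1-6\alpha)q\kappa$, and it never exceeds $q\kappa$. Let $Y_\ell$ be this number divided by $q\kappa$, and set $Y_\ell=1$ if $w$ bins were already hit before layer $\ell$. If fewer than $w$ bins are hit in the end, then
$$\sum_\ell Y_\ell<\frac w{q\kappa}\le(1-7\alpha)T.$$
By Azuma's inequality, this has probability at most $e^{-\alpha^2T/2}\le n^{-4}$.

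Lemma C.1 was used $2Q+2$ times, so the total failure probability is at most $(2Q+2)n^{-3}+wn^{-4}\le1/n$. The sets $S$ and $Z$ enter only through the deterministic Lemma A.4. The same event therefore works for all of them, which proves Theorem 4.1. □

### C.4 Random regular masks

*Proof of Corollary 4.2.* The lower bound follows from Proposition 3.3. For the upper bound, fix $\varepsilon\in(0,1)$ and take $\rho=0.95$. For fixed $m\ge3$, a uniformly random $m$-regular mask has second singular value at most $2\sqrt{m-1}+o(1)$ with probability tending to one [5]. Its spectral parameter is therefore at most $\rho$ with probability $1-o(1)$. By Markov's inequality, with high probability only an $o(1)$ fraction of any prescribed initial segment of masks violates this bound.

Use only a perfect matching in each violating mask. It can be absorbed into the next good mask as a column permutation, or into the choice of output neurons. Conditionally on the violating masks and their positions, the good masks form a shuffled $(n,m,\rho)$-stack.

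Take $\lfloor(1+\varepsilon)D\rfloor$ consecutive blocks of good masks, each of the least length allowed by (4.1). Each block fails with probability at most $1/n$. Fewer than $D$ blocks succeed only if more than $\varepsilon D$ fail, which has probability at most $2/(\varepsilon n)$. Carry the values through failed or unused blocks along perfect matchings, and apply Section B.5 to $D$ successful blocks. Since $\log n=o(w^2/n)$, with high probability
$$L^*\le\big((1+\varepsilon)^2+o(1)\big)\frac{Dw^2}{(m-1)n}.$$
As $\varepsilon$ was arbitrary, the corollary follows. □

## D LOWER BOUNDS AND APPROXIMATION RATES

### D.1 Proof of Proposition 3.3

We use two standard facts: a semialgebraic map does not increase dimension, and an injective one preserves it [4, Section 2.8].

**A large family of dense networks.** Consider tuples $(U_1,\dots,U_D)$ of invertible $w\times w$ matrices whose $Dw$ rows $u_{r,i}$ are pairwise non-parallel and all have first entry one. They form a semialgebraic set of dimension $Dw(w-1)$. Let $o$ be the centre of the cube, and put
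$$\lambda_{r,i}(x)=\langle u_{r,i},x-o\rangle+\tfrac14\|u_{r,i}\|_2.$$
Take $B_r=U_rU_{r-1}^{-1}$, with $U_0=I$. Choose the biases so that neuron $(r,i)$ has preactivation $\lambda_{r,i}$ wherever all earlier preactivations are nonnegative.

Near $o$ all neurons are active, and the Jacobian is $J_0=U_D$. At the point $o-u_{r,i}/(4\|u_{r,i}\|_2)$, the function $\lambda_{r,i}$ vanishes and all the others are positive. On a nearby open set, neuron $(r,i)$ is therefore the only inactive one. The Jacobian there is
$$J_{r,i}=U_D-U_DU_r^{-1}e_ie_i^\top U_r.$$
The row space of $J_0-J_{r,i}$ is spanned by $u_{r,i}$. So the tuple $(J_0,(J_{r,i})_{r,i})$ determines $(U_1,\dots,U_D)$, and these tuples of Jacobians form a set of dimension $Dw(w-1)$.

**Counting on the masked side.** Rescale the neurons of layers $1,\dots,L-1$ in order, by positive factors, so that each vector of incoming weights is zero or has maximum norm one. Compensating in the next layer leaves the function unchanged. The weights now range over finitely many cubes, each of dimension at most
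$$(L-1)(m-1)n+mn=L(m-1)n+n.$$
Every nonempty open set of inputs contains one on which the activation pattern is constant. On it, the Jacobian is a polynomial in the weights alone. There are finitely many masks, positions of inputs and outputs, and tuples of activation patterns. The tuples of Jacobians above therefore lie in finitely many polynomial images of these cubes. Hence $Dw(w-1)\le L(m-1)n+n$, which is the first bound.

**Counting linear pieces.** We argue as in [18]. Along a segment, a neuron of layer $\ell$ has at most $(2m)^\ell$ affine pieces. A sawtooth map of $[0,1]$ onto itself with $w$ full branches is an affine function of $w$ ReLU neurons. A dense network can output its $(D-1)$-fold iterate, so $(2m)^L\ge w^{D-1}$. A dense output can also depend on all $w$ inputs, so $m^L\ge w$. Since $\max\{D-1,1\}\ge D/2$, the second bound follows. □

### D.2 Proof of Theorem 5.1

We use the following consequence of [16, Theorem 1.1 and Corollary 1.2]. If $w\ge3^{d+4}d$ and $D\ge29+2d$, then every $f\in\mathcal H_\beta$ is within
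$$C_d(w^2D^2\log w)^{-\beta/d}$$
in the uniform norm of a ReLU network with at most $D$ hidden layers of width at most $w$ and an affine output.

With $c$ from Corollary 3.2, take $w=\lfloor c\sqrt{mn\log n}\rfloor$. This is at most $cn$, and at least $3^{d+4}d$ when $n$ is large. Each dense layer costs at most $C'\log n$ masked layers, where $C'$ depends only on $\rho$. The affine output counts as one more dense layer, with a large bias that is subtracted at the end. We can therefore take $D=\lfloor L/(C'\log n)\rfloor-1$. When $n$ and $L/\log n$ are large enough, $D\ge29+2d$ and $w^2D^2\log w\ge c'mnL^2$ for some $c'>0$ depending only on $\rho$. This proves the upper bound.

A fixed ReLU architecture with $P$ parameters and $L$ layers has VC dimension $O(PL\log P)$ [3]. For our masks this is at most $V=C_0mnL^2\log(nL)$, with $C_0$ absolute. Let $K=\lfloor V^{1/d}\rfloor+1$ and $r=1/(2K)$. Split the cube into $K^d$ equal cells, with centres $a$. For every choice of signs $s_a$, the function
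$$\frac12\sum_as_a\big(r-\|x-a\|_\infty\big)_+^\beta$$
belongs to $\mathcal H_\beta$ and equals $s_ar^\beta/2$ at $a$. If all these functions could be approximated with error below $r^\beta/2$, the networks would shatter $K^d>V$ points. The worst-case error is therefore at least $r^\beta/2$, which is the lower bound in (5.1). □
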